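# ON THE NUMBER OF STEPS NEEDED TO LOCATE SEVERAL JUMP POINTS FROM LINEAR STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a curve is Lipschitz apart from a fixed, known number $k$ of well separated jumps, with sizes bounded away from zero, and is observed at $n$ equally spaced points with independent, zero-mean errors of bounded variance. We study multi-step methods, possibly randomised, which compute $m$ linear statistics of the data in each step, chosen in the light of earlier steps. For fixed $m$, the minimax number of steps needed to locate all the jumps at the optimal rate $n^{-1}$ is shown to be
$$\log_2\log n+(\lceil k/m\rceil-1)\log_2\log\log n+O(1).$$
Thus, even with one statistic per step, $k$ jumps cost no more than one to first order, although each extra jump has an unavoidable second-order cost. The upper bound uses superimposed staircase diagnostics. The lower bound already holds for step functions with Normal errors. We also find the minimax rate for every number of steps when $40k\le m\le n$.

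*Key words and phrases*: Adaptive measurement, change point, diagnostic, lower bound, minimax rate, multi-step method, nonparametric regression.

## 1. Introduction

Jump points in a regression curve are often estimated in stages. A linear filter indicates roughly where the jumps lie, and further calculations are then concentrated there. Gijbels, Hall and Kneip (1999) analysed this strategy for a kernel diagnostic. They showed that, for suitably light-tailed errors, the diagnostic alone converges at rate $n^{-1}(\log n)^{1/2}$. They observed that iterating it improves the logarithmic factor, and proved that following it with local least squares gives the rate $n^{-1}$.

The rate $n^{-1}$ cannot be bettered, so any substantial improvement has to be in the resources used to reach it. Every stage of these methods depends on the data through linear statistics, either values of the diagnostic or individual observations. It is therefore natural to ask how few steps, and how few statistics per step, are enough when the statistics may be designed freely. We answer this question for equally spaced design and a curve that is Lipschitz apart from $k$ well separated jumps, with $k$ fixed and known.

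The main interest lies in the case of several jumps. For convergence rates it makes little difference whether there is one jump or several, since each may be treated separately. For the number of steps, separate treatment is far from optimal. With one statistic per step, a single jump requires $\log_2\log n+O(1)$ steps, so that dealing with $k$ jumps in turn requires about $k$ times as many. We construct a method that needs only
$$\log_2\log n+(k-1)\log_2\log\log n+O(1)$$
steps, and prove that neither term can be reduced. (Throughout, $\log_2$ is the logarithm to base 2.) The method extracts binary digits of all $k$ locations from one real number. With $m$ statistics per step, $k-1$ is replaced by $\lceil k/m\rceil-1$.

A second result treats few steps with many statistics. The best rate available from $n/\log n$ linear statistics in one step is $n^{-1}(\log n)^{1/2}$, the rate of the kernel diagnostic. To reach $n^{-1}$, a one-step method needs of order $n$ statistics and a two-step method of order $n^{1/3}$.

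Other estimators with the optimal rate include those of Korostelev (1987), Loader (1996) and Müller and Song (1997). The work nearest to ours concerns piecewise constant means. Lu, Banerjee and Michailidis (2017) retain the optimal rate while inspecting little more than $n^{1/T}$ observations in $T$ stages. Kovács *et al.* (2020) locate a change point from $O(\log n)$ adaptively chosen CUSUM statistics. Those authors use more restricted statistics than we do, and they treat growing numbers of jumps or weak jumps, which we do not. Lan, Banerjee and Michailidis (2009) study a different problem, in which each stage brings fresh observations.

Doubly logarithmic costs are familiar from interpolation search (Yao and Yao (1976)), where each probe reduces the uncertainty to its square root. The same mechanism operates for a single jump. They also occur in the recovery of sparse vectors from adaptive linear measurements. There, Indyk, Price and Woodruff (2011) gave the upper bound $O(k\log\log n)$, Price and Woodruff (2013) a lower bound of order $\log\log n$, and Kamath and Price (2019) bounds for a fixed number of rounds. Bounds of that precision do not distinguish one jump from a fixed number of them. We know of no earlier result that determines the cost of several jumps to within an additive constant.

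The methods and theorems are presented in Section 2, and the proofs in Section 3.

## 2. Methodology

### 2.1 *Introduction and summary*

The data are
$$Y_i=g(i/n)+\epsilon_i,\quad 1\le i\le n,\qquad g(x)=g_0(x)+\sum_{j=1}^k\Delta_jI(x>x_j),\tag{2.1}$$
where the $\epsilon_i$ are independent, with zero means and variances at most $\sigma^2$, $\sigma>0$. Fix $L\ge0$ and $0<\delta<1/(k+1)$, and put $x_0=0$, $x_{k+1}=1$. Let $\mathcal G$ be the class of $g$ for which $g_0$ has Lipschitz constant at most $L$, each $|\Delta_j|\ge\delta$, and $x_{j+1}-x_j\ge\delta$ for $0\le j\le k$. Both $g_0$ and the $\Delta_j$ are unknown. Write $\tau_j=\lfloor nx_j\rfloor$.

A *$(T,m)$-method* has $T$ steps. In each it chooses at most $m$ vectors $a\in\mathbb R^n$ and records the numbers $\sum_ia_iY_i$. The vectors, and the final estimators $\hat x_1,\dots,\hat x_k$, are measurable functions of the numbers already recorded and of an auxiliary random variable independent of the data. The same data are used in every step. We count statistics, not arithmetic operations.

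Subsection 2.2 describes a pilot estimator, Subsection 2.3 its iterative refinement, and Subsection 2.4 the results. Whenever a rule below is undefined, for example because a denominator vanishes, its output may be chosen arbitrarily.

### 2.2 *Diagnostic*

For integers $a$ and $\ell$, put
$$D(a,\ell)=\ell^{-1}\Big(\sum_{a<i\le a+\ell}Y_i-\sum_{a-\ell<i\le a}Y_i\Big).$$
Apart from normalisation, this is the first diagnostic of Gijbels, Hall and Kneip (1999), with bandwidth $\ell/n$ and the triangular kernel $K(x)=(1-|x|)_+$. Direct calculation gives
$$D(a,\ell)=\sum_j\Delta_jK\{(a-\tau_j)/\ell\}+r(a,\ell),\qquad |Er|\le L\ell/n,\quad \operatorname{var}r\le2\sigma^2/\ell.\tag{2.2}$$

Take $\ell=\lceil n^{2/3}\rceil$ and $N=\lfloor n/\ell\rfloor-1$, and let $\mathbf D$ be the vector with entries $D(q\ell,\ell)$, $1\le q\le N$. As in compressed sensing (Candès and Tao (2006)), we record only random combinations of its entries. Given a budget $m_1$ with $40k\le m_1\le n^{1/3}$, let $G$ and $G'$ be independent matrices of independent standard Normal variables, with $20k$ and $m_1-20k$ rows. Record $G\mathbf D$ and $G'\mathbf D$.

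Let $\tilde\beta$ minimise $\|G(\mathbf D-b)\|$ over vectors $b$ with at most $2k$ nonzero entries. The indices $q$ with $|\tilde\beta_q|>\delta/4$ will, with high probability, form $k$ runs. Let $q_j$ be the first index of the $j$th run, and put $Q_j=\{q_j-1,q_j,q_j+1\}$ and $Q=\bigcup Q_j$. Let $\hat\beta$ minimise $\|G'(\mathbf D-b)\|$ over vectors supported on $Q$. Define
$$\hat\tau_j=\ell\sum_{q\in Q_j}q\hat\beta_q\Big/\sum_{q\in Q_j}\hat\beta_q,\qquad \hat\Delta_j=\sum_{q\in Q_j}D(q\ell,\ell).\tag{2.3}$$
The $\hat\tau_j$ use $m_1$ statistics, all chosen in advance. Each $\hat\Delta_j$ needs one more, chosen afterwards.

### 2.3 *Enhancement of the diagnostic*

Suppose a jump is known to lie among $2^e$ consecutive indices. A linear statistic with unit noise can change by about $2^{e/2}$ as the jump moves across them, and so can reveal about $e/2$ binary digits of its position. If another jump is already known much more accurately, we can assign the least significant digits of the statistic to that jump, at little cost to the first. This is the principle of superposition coding (Cover (1972)). To keep the two sets of digits apart, the statistic must be a staircase function of each location.

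Use the first $41k$ steps to compute (2.3) with $m_1=40k$, leaving $T'=T-41k$ steps. We take $T\le2\log_2\log n$, since further steps will not be needed. Divide the jumps into at most $m$ groups, each of size at most $\lceil k/m\rceil$. Every group receives one statistic per step. We describe the method for one group, whose jumps are numbered $1,\dots,k'$.

Let $d_*=\lfloor\frac35\log_2n\rfloor$, and draw $\xi$ uniformly from $\{0,\dots,2^{d_*}-1\}$, independently of everything else. A *cell of order $e$* is an interval $[\xi+i2^e,\xi+(i+1)2^e)$, with $i$ an integer. For a large integer constant $b_0$, define the schedule
$$d_{k'+1}(t)=b_0+T'-t,\qquad d_j(0)=d_*,\qquad d_j(t+1)=\Big\lceil\frac{d_j(t)+d_{j+1}(t)}2\Big\rceil\quad(1\le j\le k').\tag{2.4}$$
After $t$ refinements we hold, for each $j$, a cell of order $d_j(t)$ that is believed to contain $\tau_j$. Initially it is the cell containing $\hat\tau_j$.

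To pass from $t$ to $t+1$, split the $j$th cell into $N_j=2^{d_j(t)-d_j(t+1)}$ equal subcells, numbered from zero. Put $\gamma_t=2^{-d_{k'+1}(t)/2}$, and define a continuous function $F_j$ as follows. It vanishes to the left of the cell and on subcell 0. On subcell $i\ge1$ it rises linearly from $i-1$ to $i$ over the initial fraction $\gamma_t$, and is then constant. It returns linearly to zero over the next cell of order $d_j(t)$, and vanishes thereafter. With $A_j=N_{j+1}\cdots N_{k'}$ and $A_{k'}=1$, record
$$Z=\sum_{j=1}^{k'}\frac{A_j}{\hat\Delta_j}\sum_iF_j(i)(Y_{i+1}-Y_i).\tag{2.5}$$
Write the integer nearest to $Z$ as $\sum_jA_ji_j$ with $0\le i_j<N_j$; such a representation is unique. Replace the $j$th cell by its subcell $i_j$. After $T'$ refinements, take $n\hat x_j$ to be the left end of the $j$th cell.

### 2.4 *Theoretical results*

Fix $\eta\in(0,1)$. Let $\rho_n(T,m)$ be the infimum of those $y$ for which some $(T,m)$-method satisfies
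$$P\Big(\max_j|\hat x_j-x_j|>y\Big)\le\eta$$
for every $g\in\mathcal G$ and all errors allowed in (2.1). The method may depend on $k,L,\delta,\sigma$ and $\eta$.

THEOREM 2.1. *Fix $k,m\ge1$ and put $p=\lceil k/m\rceil-1$. There are positive constants $c,C,n_0$, depending only on $k,m,L,\delta,\sigma,\eta$, such that for $n\ge n_0$ and $T\ge41k$,*
$$c\,n^{-1+cT^p2^{-T}}\le\rho_n(T,m)\le C\,n^{-1+CT^p2^{-T}}.\tag{2.6}$$
*Consequently, for each sufficiently large fixed $B$, the least $T$ for which $\rho_n(T,m)\le B/n$ is*
$$\log_2\log n+p\log_2\log\log n+O(1).\tag{2.7}$$

The factor $2^{-T}$ reflects the halving of the number of unknown digits in each step. The factor $T^p$ reflects competition between jumps. The proof shows that $m$ statistics cannot sustain this halving for $m+1$ jumps at once, whatever weights are used, and that the resulting delays accumulate polynomially.

In the next theorem $m$ may grow with $n$. Put
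$$\psi_T=\max\{1,\;m^{-1}(nm)^{1/2^T}\}.$$

THEOREM 2.2. *There are positive constants $c,C,n_0$, depending only on $k,L,\delta,\sigma,\eta$, such that for $n\ge n_0$, $T\ge1$ and $40k\le m\le n$,*
$$c\,n^{-1}\psi_T\le\rho_n(T,m)\le C\,n^{-1}\psi_T.$$

In both theorems the lower bound remains true if it is known that $g_0=0$, that each $\Delta_j=1$, and that the errors are Normal $N(0,\sigma^2)$.

For $T=1$ the rate in Theorem 2.2 is $(nm)^{-1/2}$. The diagnostic estimator of Gijbels, Hall and Kneip works at bandwidths $h$ of order $n^{-1}\log n$, and has rate $(h/n)^{1/2}$. No estimator based on $O(h^{-1})$ preselected values of a linear diagnostic can improve on that rate, whichever kernel or wavelet is used. For fixed $T$, the rate $n^{-1}$ is attainable if and only if $m$ is at least of order $n^{1/(2^T-1)}$. In particular, $n^{1/3}$ statistics suffice for two steps. By comparison, evaluating a diagnostic on a grid of spacing $h$ and then fitting to $nh$ observations uses at least of order $n^{1/2}$.

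These results are asymptotic. We have not optimised the constants or studied finite-sample performance.

## 3. Technical arguments

We write $c,C$ for positive constants whose values may change. All $O_p$ statements are uniform in $g$, the error distributions and $m_1$, and $n$ is assumed large.

### 3.1 *Proof of Theorem* 2.1

Steps 1–3 give the upper bound and Steps 4–8 the lower bound.

Step 1. *The pilot estimators.* We prove that
$$\hat\tau_j-\tau_j=O_p\{(n/m_1)^{1/2}\},\qquad\hat\Delta_j-\Delta_j=O_p(n^{-1/3}).\tag{3.1}$$
By (2.2), $\mathbf D=\beta+r$, where $\beta_q=\sum_j\Delta_jK(q-\tau_j/\ell)$ and $Er_q^2\le CN^{-2}$. The vector $\beta$ has at most $2k$ nonzero entries, so
$$\|G(\tilde\beta-\beta)\|\le2\|Gr\|=O_p(N^{-1/2}).$$
Among any $4k$ columns of $G$, the distance of one from the span of the others has the chi distribution with $16k+1$ degrees of freedom. It is less than $N^{-1/4}$ with probability $O(N^{-4k-1/4})$. A union bound shows that, with probability tending to one, $\|Gb\|\ge(4k)^{-1/2}N^{-1/4}\|b\|$ for every $b$ with at most $4k$ nonzero entries. Hence $\|\tilde\beta-\beta\|=O_p(N^{-1/4})$.

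The entry of $\beta$ nearest to $\tau_j/\ell$ has modulus at least $\delta/2$. Therefore, with probability tending to one, there are $k$ runs and $|q_j-\tau_j/\ell|<1$ for each $j$. On this event $\beta$ is supported on $Q$, and
$$\sum_{q\in Q_j}\beta_q=\Delta_j,\qquad\sum_{q\in Q_j}(q-\tau_j/\ell)\beta_q=0.\tag{3.2}$$
Moreover $Q$ then lies in a nonrandom set of at most $4k$ indices, so $\|r_Q\|=O_p(N^{-1})$. This gives the second part of (3.1).

On the same event,
$$\hat\beta_Q-\beta_Q=r_Q+(G_Q'^{\mathsf T}G'_Q)^{-1}G_Q'^{\mathsf T}G'_{Q^c}r_{Q^c}.$$
Given the data and $G$, the last term has mean square norm $3k\|r_{Q^c}\|^2/(m_1-23k-1)$, by the formula for the mean of an inverse Wishart matrix. Since $m_1\le CN$, it follows that $\|\hat\beta-\beta\|=O_p\{(Nm_1)^{-1/2}\}$. By (3.2), $\hat\tau_j-\tau_j=O_p\{\ell(Nm_1)^{-1/2}\}$. As $\ell^2/N=O(n)$, this proves (3.1).

Step 2. *The schedule.* Since $d_*\ge b_0+T'$, induction in (2.4) gives $d_j(t)\ge d_j(t+1)\ge d_{j+1}(t)$. A second induction, using Pascal's rule, gives
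$$d_j(t)\le b_0+T'-t+3(k'+1-j)+d_*2^{-t}\sum_{0\le i\le k'-j}\binom ti .$$
Because $k'\le p+1$, the final cells have length at most
$$2^{b_0+3k}\,n^{(T'+1)^p2^{-T'}}\le Cn^{CT^p2^{-T}}.\tag{3.3}$$

Next, $d_i(t)-d_i(t+1)\le\frac12\{d_i(t)-d_{i+1}(t)\}$. Summing over $j\le i\le k'$ yields
$$A_jN_j\le\gamma_t2^{d_j(t)/2}\le n^{3/10}.\tag{3.4}$$
Therefore
$$A_j^2\int(F_j')^2\le A_j^2\Big(\frac{N_j}{\gamma_t2^{d_j(t+1)}}+\frac{N_j^2}{2^{d_j(t)}}\Big)\le\frac{2A_j^2N_j^2}{\gamma_t2^{d_j(t)}}\le2\gamma_t.\tag{3.5}$$

Step 3. *Upper bound.* By (3.1) and the randomness of $\xi$, with probability tending to one all initial cells are correct and $\max_j|\hat\Delta_j-\Delta_j|\le n^{-0.31}$.

For each $t$, consider the functions $F_j$ constructed from the cells that really contain the $\tau_j$. They depend only on $g$ and $\xi$, and so are independent of the errors. Their supports have length $o(n)$, so each contains no other jump. Thus
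$$\sum_iF_j(i)(Y_{i+1}-Y_i)=\Delta_jF_j(\tau_j)+u_j+\zeta_j,$$
where $u_j$ is the contribution of $g_0$ and $\zeta_j=\sum_i\{F_j(i-1)-F_j(i)\}\epsilon_i$. By (3.4) and (3.5),
$$A_j|u_j|\le2^{d_j(t)+1}A_jN_jL/n\le2Ln^{-1/10},\qquad E(A_j^2\zeta_j^2)\le2\sigma^2\gamma_t.$$

The position of $\tau_j$ within its subcell is uniform. Hence $F_j(\tau_j)$ equals the number $i_j$ of that subcell, except with probability at most $\gamma_t+2^{-d_j(t+1)}\le2\gamma_t$. Also $A_j|\zeta_j|\le\delta/(8k)$, except with probability at most $C\gamma_t$. Summed over all jumps and all $t$, these exceptional probabilities total at most $C2^{-b_0/2}$. Choose $b_0$ to make this less than $\eta/2$.

Outside the exceptional events, (3.4) shows that $A_jN_j|\Delta_j/\hat\Delta_j-1|\le Cn^{-0.01}$. The statistic (2.5) formed from the true cells then satisfies
$$\Big|Z-\sum_jA_ji_j\Big|\le\tfrac14+o(1)<\tfrac12$$
for every $t$. By induction on $t$, the method always holds the true cells. Now (3.3) gives the upper bound in (2.6) for $T\le2\log_2\log n$. At the largest such $T$ that bound is $O(n^{-1})$, so larger $T$ are covered as well.

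Step 4. *Reduction to a Gaussian experiment.* Take $g_0=0$, $\Delta_j=1$ and Normal errors of variance $\sigma^2$. Choose disjoint blocks $R_1,\dots,R_k$, each of $2^d$ consecutive integers with $cn\le2^d\le n$, such that $g\in\mathcal G$ whenever each $\tau_j\in R_j$. Let $\tau=(\tau_1,\dots,\tau_k)$ be uniform on $\prod R_j$. Put $nx_j=\tau_j+U_j$, where the $U_j$ are uniform on $[0,1)$ and independent of everything else. The data do not depend on $U_1$, so
$$n\rho_n(T,m)\ge(1-\eta)/2.\tag{3.6}$$
This proves the lower bound for $T>2\log_2d$, where $T^p2^{-T}\log n$ is bounded. Assume from now on that $T\le2\log_2d$.

After division by $\sigma$ the data are $N(\mu_\tau,I)$, where $\mu_\tau(i)=\lambda\sum_jI(i>\tau_j)$ and $\lambda=1/\sigma$. We make two standard reductions, as in Price and Woodruff (2013). First, by conditioning on the auxiliary variable we may take the method to be nonrandomised. Second, after appending $Tm$ coordinates of pure noise and orthogonalising, we may suppose that step $u$ records $Z_u=M_uY$, where $M_u$ has exactly $m$ rows and the rows of $M_1,\dots,M_T$ are together orthonormal. The originally requested statistics can be recovered from these.

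The matrix $M_u$ is a function of $Z_1,\dots,Z_{u-1}$. By rotational invariance, $(Z_1,\dots,Z_t)$ has conditional density
$$f_t(\tau,z)=\prod_{u\le t}\varphi(z_u-M_u\mu_\tau)\tag{3.7}$$
given $\tau$, where $\varphi$ is the standard Normal density on $\mathbb R^m$. With $e_i$ the $i$th unit vector, $\nu_u(i)=\|M_ue_i\|^2/m$ defines a probability measure.

Suppose that, for some $y\ge0$, the event $\mathcal E=\{\max_j|\hat x_j-x_j|\le2^y/n\}$ has probability at least $1-\eta$. We shall show that
$$y\ge cT^p2^{-T}d-C.\tag{3.8}$$
Together with (3.6), this gives the lower bound in (2.6).

Step 5. *A counting inequality.* Call $J\subseteq R_j$ *dyadic* if it arises from $R_j$ by repeated halving, allowing $R_j$ itself. Fix $0\le t\le T$, a set $\mathcal A\subseteq\{1,\dots,k\}$, and integers $0\le s_j\le d$ for $j\in\mathcal A$. Partition $\prod R_j$ into boxes whose $j$th side is dyadic of length $2^{s_j}$ if $j\in\mathcal A$, and is a single point otherwise. For a box $\mathcal B$, let $\omega_u(\mathcal B)$ be the diameter of $\{M_u\mu_\tau:\tau\in\mathcal B\}$, and put
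$$\Omega(\mathcal B)=\prod_{u\le t}\{1+\omega_u(\mathcal B)\}^m.$$
Let $\mathcal B_\tau$ be the box containing $\tau$. Suppose that sets $S_j\subseteq R_j$ are determined by $Z_1,\dots,Z_t$, and that always $\prod_{j\in\mathcal A}|S_j|\le\Gamma$. Then, for any $\Lambda>0$,
$$P\{\tau_j\in S_j\text{ for all }j\in\mathcal A,\ \Omega(\mathcal B_\tau)\le\Lambda\}\le\Gamma\Lambda\,2^{-\sum s_j}.\tag{3.9}$$

To prove this we normalise the maximum likelihood, following Shtarkov (1987). The means $M_u\mu_\tau$, $\tau\in\mathcal B$, lie in a cube of side $\omega_u(\mathcal B)$, so
$$\int\max_{\tau\in\mathcal B}\varphi(z_u-M_u\mu_\tau)\,dz_u\le\{1+\omega_u(\mathcal B)\}^m.$$
Normalise each integrand to be a conditional density for $z_u$, and multiply over $u\le t$. The result is a probability density $q_{\mathcal B}$ with $f_t(\tau,z)\le\Omega(\mathcal B)q_{\mathcal B}(z)$ for $\tau\in\mathcal B$. For given $z$, at most $\Gamma$ points of a box satisfy $\tau_j\in S_j$ for all $j\in\mathcal A$. The probability in (3.9) is therefore at most $2^{-kd}\sum_{\mathcal B}\Gamma\Lambda\int q_{\mathcal B}$, which equals the stated bound.

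Step 6. *Progress in a single step.* Let $\nu_{T+1}$ be the uniform distribution on the integers within distance $2^y+1$ of some $n\hat x_j$. Put $V_{0j}=d$. For $1\le t\le T+1$, let $V_{tj}$ be the largest integer $v\le d$ such that
$$\nu_u(J)\le4^{u-T-1}2^{-v}|J|\quad\text{for all }u\le t\text{ and all dyadic }J\subseteq R_j\text{ containing }\tau_j.$$
Roughly, $V_{tj}$ is the logarithm of the length of the interval around $\tau_j$ on which the method has managed to concentrate its weights. It is nonincreasing in $t$ and at least $-2T$. Taking $J=\{\tau_j\}$ shows that
$$V_{T+1,j}\le y+3+\log_2k\quad\text{on }\mathcal E.\tag{3.10}$$

If $J_j$ denotes the $j$th side of $\mathcal B_\tau$, the triangle and Cauchy–Schwarz inequalities give
$$\omega_u(\mathcal B_\tau)\le\lambda\sum_{j\in\mathcal A}\{m|J_j|\nu_u(J_j)\}^{1/2}\le C2^{u-T}\sum_{j\in\mathcal A}2^{s_j-V_{uj}/2}.\tag{3.11}$$
Let $S_j(u,w)$ be the union of the dyadic $J\subseteq R_j$ with $\nu_u(J)>4^{u-T-1}2^{-w}|J|$. It is determined by $Z_1,\dots,Z_{u-1}$. The maximal such intervals are disjoint, so
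$$|S_j(u,w)|\le4^{T+1-u}2^w.\tag{3.12}$$
For integers $w\le d$, we have $V_{tj}<w$ if and only if $\tau_j\in S_j(u,w)$ for some $u\le t$.

Step 6(i). *One jump.* For $0\le t\le T$ and integers $v\ge0$ and $w\le v$,
$$P(V_{tj}\ge v,\ V_{t+1,j}<w)\le C4^{T-t}2^{w-v/2}.\tag{3.13}$$
The event is empty if $v>d$. Otherwise take $\mathcal A=\{j\}$ and $s_j=\lfloor v/2\rfloor$. On the event, $\tau_j\in S_j(t+1,w)$, and (3.11) gives $\Omega(\mathcal B_\tau)\le C$. Now apply (3.9) and (3.12).

Step 6(ii). *Competition among $m+1$ jumps.* Let $1\le t\le T$ and $|\mathcal A|=m+1$. For integers $\theta\ge0$, $0\le v_j\le d-\theta$ and $w_j\le d$,
$$P(V_{t-1,j}\ge v_j+\theta,\ V_{tj}\ge v_j,\ V_{t+1,j}\le w_j\text{ for all }j\in\mathcal A)\le C4^{(m+1)T}\,2^{\sum(w_j-v_j/2)-\theta/2}.\tag{3.14}$$
To see this, take $s_j=\lfloor(v_j+\theta)/2\rfloor$. On the event, (3.11) shows that steps $u<t$ together contribute a bounded factor to $\Omega(\mathcal B_\tau)$, and that step $t$ contributes at most $C2^{m\theta/2}$. Let $S_j=\bigcup_{u\le t+1}S_j(u,w_j+1)$ if $w_j<d$, and $S_j=R_j$ if $w_j=d$. Then $\tau_j\in S_j$ on the event, and $|S_j|\le4^{T+1}2^{w_j}$. Finally,
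$$2^{-\sum s_j}\le C2^{-\sum v_j/2-(m+1)\theta/2}.$$
So (3.9) gives (3.14). The factor $2^{-\theta/2}$ arises because the box has one more dimension than $Z_t$.

Step 7. *Accumulation of delays.* We have $4^T\le d^4$ and $-2T\le V_{tj}\le d$. Thus the prefactors in (3.13) and (3.14), and the number of possible values of the variables involved, are bounded by fixed powers of $d$. Let $\kappa$ be a sufficiently large constant multiple of $\log d$. By a union bound, there is an event $\mathcal F$ of probability $1-O(d^{-1})$ on which
$$V_{t+1,j}\ge\tfrac12V_{tj}-\kappa,\tag{3.15}$$
$$\sum_{\mathcal A}V_{t+1,j}\ge\tfrac12\sum_{\mathcal A}V_{tj}+\tfrac12\min_{\mathcal A}(V_{t-1,j}-V_{tj})-\kappa.\tag{3.16}$$
These hold for all $t$, $j$ and $\mathcal A$ as in Step 6, whenever the $V_{tj}$ concerned are nonnegative.

Work on $\mathcal F$. Put $q=\lfloor T/8\rfloor$, so that $2q\le\frac12\log_2d$, and define $W_{tj}=2^t(V_{tj}+2\kappa)$. Induction in (3.15) shows that, for $t\le2q$, $W_{tj}$ is nondecreasing in $t$, that $W_{tj}\ge d$, and that $V_{tj}\ge d^{1/2}-2\kappa\ge2\kappa$. For $1\le t<2q$, multiplying (3.16) by $2^{t+1}$ gives
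$$\sum_{\mathcal A}W_{t+1,j}\ge\sum_{\mathcal A}W_{tj}+\min_{\mathcal A}(2W_{t-1,j}-W_{tj})\ge\sum_{\mathcal A}W_{t-1,j}+\min_{\mathcal A}W_{t-1,j}.\tag{3.17}$$
For the last inequality, cancel $W_{tj}$ at the minimising index and use monotonicity at the others.

Let $\Sigma_l(t)$ be the sum of the $l$ smallest of $W_{t1},\dots,W_{tk}$. For $m<l\le k$, choose $l$ indices attaining $\Sigma_l(t+1)$, and let $\mathcal A$ consist of the $m+1$ among them with the largest $W_{t-1,j}$. Then $\min_{\mathcal A}W_{t-1,j}$ is the largest of $l-m$ of the values $W_{t-1,j}$, and so is at least $\Sigma_{l-m}(t-1)/k$. Applying (3.17) to $\mathcal A$, and monotonicity to the remaining chosen indices, we obtain
$$\Sigma_l(t+1)\ge\Sigma_l(t-1)+k^{-1}\Sigma_{l-m}(t-1).$$
Since $\Sigma_1(t)\ge d$ and $1+pm\le k$, Pascal's rule yields $\Sigma_{1+pm}(2q)\ge dk^{-p}\binom qp$. As $T\ge41k$, we have $\binom qp\ge cT^p$. Also $W_{2q,j}\le2^{2q+1}V_{2q,j}$. Hence
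$$\max_jV_{2q,j}\ge c\,2^{-2q}T^pd\quad\text{on }\mathcal F.\tag{3.18}$$

Step 8. *Lower bound.* The loss $\kappa$ is too large for the last steps, so there we use fixed thresholds. For a positive integer $b_1$, put
$$y_0=\lceil y+4+\log_2k\rceil,\qquad y_i=2y_{i-1}+6i+2b_1.$$
Then $y_i\le2^i(y_0+2b_1+12)$. By (3.13), for $1\le i\le T+1$,
$$P(V_{T+1-i,j}\ge y_i,\ V_{T+2-i,j}<y_{i-1})\le C2^{-i-b_1}.$$
Choose $b_1$ so that these probabilities sum, over $i$ and $j$, to less than $(1-\eta)/2$. For large $n$ there is then an outcome in $\mathcal E\cap\mathcal F$ at which none of these events occurs.

At that outcome (3.10) gives $V_{T+1,j}<y_0$, and induction gives $V_{T+1-i,j}<y_i$ for all $i$ and $j$. In particular,
$$\max_jV_{2q,j}\le2^{T+1-2q}(y+C).$$
Comparison with (3.18) proves (3.8), and so completes the proof of (2.6).

It remains to deduce (2.7). If $T=\lceil\log_2\log n+p\log_2\log\log n\rceil$, then $T^p2^{-T}\log n$ is bounded, so $\rho_n(T,m)=O(n^{-1})$. Conversely, suppose $\rho_n(T,m)\le B/n$. Since $\rho_n$ is nonincreasing in $T$, (2.6) forces $T\ge41k$ for large $n$, and $2^T\ge cT^p\log n$. This implies first that $T\ge\log_2\log n-C$, and then that $2^T\ge c\log n\,(\log\log n)^p$, as required. ∎

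### 3.2 *Proof of Theorem* 2.2

In this subsection constants do not depend on $m$ or $T$.

Step (i). *Lower bound.* We use a discrete analogue of the van Trees method (Gill and Levit (1995)), applied step by step. Adopt the Gaussian experiment (3.7), now for any $T$. Fix $\tau_2,\dots,\tau_k$. Give the $i$th point of $R_1$ prior probability proportional to $\sin^2\{\pi i/(2^d+1)\}$. Let $\pi_t(i,z)$ be the joint density of $\tau_1$ and $(Z_1,\dots,Z_t)$, equal to zero for $i\notin R_1$. Define
$$I_t=\sum_{i\in\mathbb Z}\int\{\pi_t(i+1,z)^{1/2}-\pi_t(i,z)^{1/2}\}^2dz,\qquad\Pi_t=\int\max_i\pi_t(i,z)\,dz.$$
Then $I_0\le Cn^{-2}$, $I_t\le2$ and $\Pi_t\le1$. By the Cauchy–Schwarz inequality,
$$\Pi_t\le\tfrac12\sum_i\int|\pi_t(i+1,z)-\pi_t(i,z)|\,dz\le I_t^{1/2}.$$

Given the past, the laws of $Z_t$ under $\tau_1=i$ and $\tau_1=i+1$ have Hellinger affinity $\exp\{-\lambda^2m\nu_t(i+1)/8\}$. Consequently,
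$$I_t-I_{t-1}=2\sum_i\int\{\pi_{t-1}(i,z)\pi_{t-1}(i+1,z)\}^{1/2}\big\{1-e^{-\lambda^2m\nu_t(i+1)/8}\big\}dz\le\tfrac14\lambda^2m\,\Pi_{t-1}.$$
Thus $I_t\le CmI_{t-1}^{1/2}$. Iteration gives $I_T^{1/2}\le Cm(nm)^{-1/2^T}$, and so $\Pi_T\le C/\psi_T$. Since $nx_1=\tau_1+U_1$,
$$P(n|\hat x_1-x_1|\le y)\le2y\Pi_T\le Cy/\psi_T,$$
which proves the lower bound.

Step (ii). *Interpolation from block sums.* Fix $j$, integers $1\le\ell\le w\le4n^{2/3}$, and $H\ge1$. Let $a$ be an integer that may depend on the data. Suppose we know the sums of the $Y_i$ over all blocks $(q\ell,(q+1)\ell]$ contained in $[a-17w,a+17w]$. We construct from these sums an integer $\check\tau$ with
$$P(|a-\tau_j|\le w,\ |\check\tau-\tau_j|>H\ell^{1/2})\le C/H.\tag{3.19}$$

If $w\le H$, take $\check\tau=a$. Otherwise, work on the event $|a-\tau_j|\le w$. Let $a'$ and $v\le4w$ be multiples of $\ell$ with $|a'-\tau_j|\le v$. The two values $D_\pm=D(a'\pm v,2v)$ can be computed from the known sums. Let $\tau'$ be
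$$a'+v(D_+-D_-)/(D_++D_-),$$
truncated to $[a'-v,a'+v]$. By (2.2), $D_\pm=\Delta_j\{v\pm(\tau_j-a')\}/(2v)+r_\pm$. It follows that
$$|\tau'-\tau_j|\le8v\delta^{-1}\max|r_\pm|,$$
by direct calculation when $\max|r_\pm|\le\delta/4$, and by the truncation otherwise.

Let $S(v)$ be the largest modulus of a sum of at most $4v$ consecutive errors ending at $\tau_j$ or starting at $\tau_j+1$. Then $|r_\pm|\le2Lv/n+2S(v)/v$. Since $v^2/n\le Cv^{1/2}$,
$$|\tau'-\tau_j|\le X(v):=C\{v^{1/2}+S(v)\}.$$
The variable $X(v)$ does not depend on $a'$, and $EX(v)^2\le Cv$ by Doob's inequality.

Start with $v$ equal to the least number $2^s\ell\ge2w$, and $a'$ the multiple of $\ell$ nearest to $a$. Let $v_*$ be the least number $2^s\ell\ge\max(2\ell,H)$. While $v>v_*$, replace $a'$ by the multiple of $\ell$ nearest to $\tau'$, and halve $v$. The inequality $|a'-\tau_j|\le v$ is preserved provided $X(v)\le v/4$ at every stage. This fails with probability at most $\sum_vC/v\le C/H$.

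When $v=v_*$, let $\check\tau$ be the integer nearest to $\tau'$. As $v_*\le2H\ell$, we have $P\{X(v_*)>\frac12H\ell^{1/2}\}\le C/H$. This proves (3.19).

Step (iii). *Upper bound.* We may assume $T\le\lceil\log_2\log_2n\rceil$, because $\psi_T\le2$ at that value.

The first step gives integers within $O_p(\psi_1)$ of the $\tau_j$, where $\psi_1=(n/m)^{1/2}$. For $m\le n^{1/3}$ this follows from (3.1) with $m_1=m$. For $m>n^{1/3}$, record the pilot statistics with $m_1=40k$, together with the sums over all blocks of length $\ell=\lceil2n/m\rceil$. There are at most $m/2$ such blocks. Then apply (3.19), with $a$ the rounded pilot estimate and $w=\lceil3n^{2/3}\rceil$.

For a large constant $H$, put
$$H_t=H2^{T-t},\qquad w_t=\lceil273kH_t^2\psi_t\rceil.$$
With probability at least $1-\eta/2$, all first-step errors are at most $w_1$. Also $w_t=O\{n^{1/2}(\log n)^2\}$, so Step (ii) is applicable.

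In step $t\ge2$ apply Step (ii) to each jump, with $w=w_{t-1}$, $\ell=\lceil34kw_{t-1}/m\rceil$, and $H_t$ in place of $H$. This needs at most $m$ block sums in all. Since $\psi_{t-1}/m\le\psi_t^2$,
$$\ell\le1+272k\cdot273kH_t^2\psi_t^2\le(273kH_t\psi_t)^2,$$
and hence $H_t\ell^{1/2}\le w_t$. By (3.19), all final errors are at most $w_T$, except with probability at most $\eta/2+Ck\sum_tH_t^{-1}$. This is less than $\eta$ when $H$ is large. Since $w_T\le C\psi_T$ and $|nx_j-\tau_j|<1$, the upper bound follows. ∎
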